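# Robust compliance of light planar structures: a sharp scaling law and the necessity of hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal worst-case compliance of a cantilever of unit span and small area $\varepsilon$ in plane linear elasticity. The shapes are connected Lipschitz domains of arbitrary topology. When the unknown perturbations are tractions on the whole free boundary, bounded in $L^2$, we prove that the optimal value is of exact order $\varepsilon^{-1}|\log\varepsilon|^\gamma$. The exponent $\gamma\approx1.227$ is the root of
$$2^{-\gamma}+3^{-\gamma}+5^{-\gamma}+8^{-\gamma}+\dots=1,$$
the sum running over the Fibonacci numbers. Every shape of this order of compliance has at least $c\log|\log\varepsilon|$ nested length scales. For boundary or volume perturbations, we also consider a bound $P$ on the perimeter, with $P_0\le P\le c(|\log\varepsilon|/\log|\log\varepsilon|)^\gamma$. The optimal value then lies between $\varepsilon^{-1-cP^{-1/\gamma}}$ and $\varepsilon^{-1-CP^{-1/\gamma}}$.

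**Keywords:** robust design, worst-case compliance, shape optimization, scaling law, structural hierarchy, Korn inequality

## 1 Introduction

Light elastic structures have been studied from two points of view. In shape optimization the load is usually given. The minimal compliance is then inversely proportional to the volume, and its rescaled limit is a problem of Michell type [2], [4], [10]. When the perimeter is penalized, sharp power laws are known for several uniform loads [8], [12].

In structural mechanics, much attention has been paid to hierarchical frames, whose bars are themselves frames, as in the Eiffel tower [9]. Their resistance to buckling and their best number of generations have been computed within prescribed families of designs [7], [13]. Such computations do not tell whether a shape of another kind could do better.

This paper shows that uncertainty on the loads makes hierarchy unavoidable, and computes its cost. Our criterion is the robust compliance of Allaire, de Gournay and Jouve [1], which goes back to [5], [6]. In [1] the perturbations may act everywhere in the shape (Section 6.4) or on its boundary (Remark 2.2). Its authors observe numerically that robustness can make the topology more complex, and they ask whether homogenization describes the optimal designs. We address the underlying question of which geometry robustness requires, for light planar shapes.

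Let $D=(0,2)\times(-1,1)$ and $Q(z,r)=z+(-r,r)^2$. A shape is *admissible*, written $\Omega\in\mathcal U_\varepsilon$, if:

- it is a connected Lipschitz open subset of $D$, with $|\Omega|\le\varepsilon$;
- it contains the small box $Q(z_0,\varepsilon^2)$, where $z_0=(1,0)$;
- its clamped part $\Gamma_D=\partial\Omega\cap\{x=0\}$ has positive length.

Let $H^1_D(\Omega)$ be the space of fields in $H^1(\Omega)^2$ vanishing on $\Gamma_D$, and let $\bar u(z)$ be the mean of $u$ on $Q(z,\varepsilon^2)$. Fix a positive definite Hooke law $A$, a force $f_0\in\mathbb R^2$ spread over the box, and a number $m>0$. The robust compliance is
$$\mathcal J(\Omega)=\sup_g\ \max_{u\in H^1_D(\Omega)}\Big[2f_0\cdot\bar u(z_0)+2\langle g,u\rangle-\int_\Omega Ae(u):e(u)\Big],$$
where $e(u)=(\nabla u+\nabla u^T)/2$. We write $\mathcal J^{\rm sur}$ when $g$ ranges over tractions with $\|g\|_{L^2(\partial\Omega)}\le m$. We write $\mathcal J^{\rm vol}$ when $g$ ranges over body forces with $\|g\|_{L^2(\Omega)}\le m\varepsilon^{-1/2}$, a normalization which keeps the total force below $m$.

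Our main result is that the infimum of $\mathcal J^{\rm sur}$ is of order $\varepsilon^{-1}|\log\varepsilon|^\gamma$. In particular, the rescaling which leads to Michell trusses for a given load has no finite limit here. We know of no earlier lower bound of this kind, valid for all shapes.

The exponent has the following informal explanation. A girder of free length $2^{-p}$ and depth $2^{-s}$ resists bending only if $s\le2p$. Two chords alone form a mechanism in shear, so one of them must have a depth of at least $2^{-(s+p)}$. The chords are loaded too, and obey the same rules. The most economical choice is therefore
$$(p,s)\longrightarrow(s,\,s+p)\ \text{ and }\ (s,\,2s),$$
and $\gamma$ measures the growth of this tree.

Section 2 states the results. Section 3 constructs displacements of low energy in any shape which breaks one of the two rules on enough sections. Section 4 deduces the lower bounds, and Section 5 builds shapes which match them.

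## 2 The direct problem

Logarithms are in base 2, $S=\log(1/\varepsilon)$, and $\varepsilon$ is always small enough. The positive constants $c,C$ may change from line to line. They depend on $A,f_0,m$ in statements about $\mathcal J$, and are otherwise absolute.

We set $\mathcal E(u;U)=\int_U|e(u)|^2$ and $\mathcal E(u)=\mathcal E(u;\Omega)$. A rigid motion is a field $R(x,y)=(\alpha-\omega y,\beta+\omega x)$. Its second component $R_2$ is an affine function of $x$ alone. A number is *dyadic* if it is an integer power of 2, and the *$\delta$-squares* are the half-open squares of the grid $\delta\mathbb Z^2$.

### 2.1 Equivalent formulation

With suprema over nonzero $u\in H^1_D(\Omega)$, define
$$K^{\rm sur}=\sup\frac{\varepsilon\int_{\partial\Omega}|u|^2}{\mathcal E(u)},\qquad K^{\rm vol}=\sup\frac{\int_\Omega|u|^2}{\mathcal E(u)},\qquad K^0=\sup\frac{\varepsilon|\bar u(z_0)|^2}{\mathcal E(u)}.$$

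**Proposition 2.1** *For either class of perturbations, with the corresponding $K$, one has $cK\le\varepsilon\mathcal J\le C(K+K^0)$.*

**Proof** As in [1, Proposition 2.3], maximize first in $g$. Maximizing next over the multiples of $u$ gives
$$\mathcal J=\sup_u\frac{(|f_0\cdot\bar u(z_0)|+m\|u\|)^2}{\int_\Omega Ae(u):e(u)},$$
where $\|u\|$ is $\|u\|_{L^2(\partial\Omega)}$ or $\varepsilon^{-1/2}\|u\|_{L^2(\Omega)}$. Both inequalities follow. □

### 2.2 Statement of the results

Let $F_0=0$, $F_1=1$ and $F_{n+2}=F_{n+1}+F_n$. Define $\gamma\in(1,2)$ by
$$\sum_{n\ge3}F_n^{-\gamma}=1 .$$

**Theorem 2.2 (Scaling law)** *For small $\varepsilon$,*
$$c\,\frac{S^\gamma}{\varepsilon}\le\inf_{\Omega\in\mathcal U_\varepsilon}\mathcal J^{\rm sur}(\Omega)\le C\,\frac{S^\gamma}{\varepsilon}.$$

**Theorem 2.3 (Shapes of limited perimeter)** *There is a constant $P_0$ such that the following holds for small $\varepsilon$.*

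*(i) Let $\mathcal J$ be $\mathcal J^{\rm sur}$ or $\mathcal J^{\rm vol}$, and let $P_0\le P\le c(S/\log S)^\gamma$. Then*
$$\varepsilon^{-1-cP^{-1/\gamma}}\le\inf\{\mathcal J(\Omega):\Omega\in\mathcal U_\varepsilon,\ \mathcal H^1(\partial\Omega)\le P\}\le\varepsilon^{-1-CP^{-1/\gamma}}.$$

*(ii) Some admissible shape has $\mathcal J^{\rm vol}\le C/\varepsilon$ and perimeter at most $CS^\gamma$. Every admissible shape with $\mathcal J^{\rm vol}\le S/\varepsilon$ has perimeter at least $c(S/\log S)^\gamma$.*

Denote by $\Sigma_x$ the closure of the section $\{y:(x,y)\in\Omega\}$.

**Theorem 2.4 (Hierarchy)** *Fix $\alpha>0$, let $\varepsilon$ be small, and let $\Omega\in\mathcal U_\varepsilon$ satisfy $\mathcal J^{\rm sur}(\Omega)\le S^\alpha/\varepsilon$. For all $x$ in a subset of $(0,1)$ of measure at least $1/2$:*

- *$\Sigma_x$ is nonempty, has measure at most $8\varepsilon$, and has at most $CS^\alpha$ components;*
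- *for every $y\in\Sigma_x$ and every $0<r\le S^{-C}$, there is $y'\in\Sigma_x$ with $r^3\le|y-y'|\le r$.*

*Here $C$ also depends on $\alpha$.*

Taking $r=S^{-4^jC}$ for $j=0,1,\dots$, we see that each strand of such a section has neighbouring strands at $c\log S$ different scales.

**Remark 2.5** If $f_0=0$, then $\mathcal J^{\rm vol}=m^2/(\varepsilon\lambda_1)$, where $\lambda_1$ is the first vibration eigenvalue of the clamped shape. In the range of Theorem 2.3(i), the supremum of $\lambda_1$ thus lies between $\varepsilon^{CP^{-1/\gamma}}$ and $\varepsilon^{cP^{-1/\gamma}}$. Likewise, $m^2/\mathcal J^{\rm sur}$ is a clamped version of the Steklov–Lamé eigenvalue studied in [3].

### 2.3 An auxiliary function

Both bounds rely on the function
$$Z(p,s)=\sum_{n\ge0}(F_np+F_{n+1}s)^{-\gamma},\qquad p,s>0.$$

**Lemma 2.6** *The function $Z$ is decreasing in each variable and homogeneous of degree $-\gamma$. Moreover*
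$$Z(s,2s)=s^{-\gamma},\qquad Z(p,s)=Z(s,s+p)+Z(s,2s).\tag{1}$$

**Proof** The first identity follows from $F_n+2F_{n+1}=F_{n+3}$. Since $F_ns+F_{n+1}(s+p)=F_{n+1}p+F_{n+2}s$, the series $Z(s,s+p)$ is $Z(p,s)$ without its first term $s^{-\gamma}$. □

## 3 Soft modes of a fixed shape

In this Section, $\Omega$ is any bounded connected Lipschitz open set of diameter at least 1, and $W\subset\mathbb R^2$ is open.

### 3.1 Setting of the problem

For every Borel set $B$,
$$\int\#\{y:(x,y)\in B\cap\partial\Omega\}\,dx\le\mathcal H^1(B\cap\partial\Omega).\tag{2}$$
Hence almost every $\Sigma_x$ is a finite union of disjoint closed intervals, and we consider only such sections. The endpoints of these intervals are measurable functions of $x$, so all the selections below can be made measurably.

**Definition 3.1** A *cluster* $\sigma$ is a nonempty union of consecutive components of $\Sigma_x$. Its *gaps* are the distances between its consecutive components. Its *isolation* is $\operatorname{dist}(\sigma,\Sigma_x\setminus\sigma)\in(0,\infty]$.

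**Definition 3.2** Let $p$ be a positive integer, $L=2^{-p}$ and $0<\theta\le1$. A *$(p,\theta)$-defect* is a cluster $\sigma$ of isolation at least $L$ which satisfies one of the following conditions.

- *Bending:* $\operatorname{diam}\sigma\le\theta L^2$.
- *Shear:* for some dyadic $w\in[L^3,L]$, $\sigma$ is the union of two clusters $\sigma',\sigma''$ of diameter at most $\theta Lw$, with $w\le\operatorname{dist}(\sigma',\sigma'')\le2w$.

We call *holes* the components of $\mathbb R^2\setminus\Omega$, including the unbounded one. Each hole is bounded by one Jordan curve of $\partial\Omega$. For $\delta\le1$, let $\Gamma_\delta$ be the union of those curves whose diameter is at least $\delta$. A segment of length at least $\delta$ which misses $\Omega$ lies in a hole whose boundary is contained in $\Gamma_\delta$. Let $N(\delta)$ be the number of $\delta$-squares meeting $\Gamma_\delta\cap W$.

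**Proposition 3.3** *There is an absolute integer $a\ge1$ with the following property. Let $L=2^{-p}$, let $q$ be dyadic with $\max(32,4p)\le q\le L^{-1/5}$, and let $\rho,\tau>0$. Assume that*
$$N(\delta)\le q\rho/\delta\quad\text{for all dyadic }\delta\in[L^4,L].\tag{3}$$
*Assume also that, for each $x$ in a set $X$ with $|X|\ge\rho/q$, there is a $(p,\theta)$-defect $\sigma_x$ with $|\sigma_x|\le\tau$ and $\operatorname{dist}(\{x\}\times\sigma_x,W^c)\ge10L$.*

*Set $\ell=q^{-a}L$. Then there are a field $u\in H^1(\Omega)^2$ vanishing outside a compact subset of $W$, a set $X'\subset X$ with $|X'|\ge\ell$, and clusters $\tilde\sigma_x\subset\sigma_x$ with $|\tilde\sigma_x|\ge|\sigma_x|/2$, such that*
$$\mathcal E(u)\le q^a\theta^2\tau L,\qquad |u|\ge1\ \text{ on }\Omega\cap Q(z,\ell)\quad\text{for all }x\in X',\ z\in\{x\}\times\tilde\sigma_x.$$

The first task is to pass from information on sections to information on rectangles.

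### 3.2 Regular columns

Let $\eta=q^{-4}$, and let $h\le1/8$ be dyadic with $h,\eta h\in[L^4,L]$. At scale $h$, a *column* is an interval $I=[k\eta h,(k+1)\eta h)$ with $k\in\mathbb Z$. Its *cells* are the rectangles $I\times[ih,(i+1)h)$ with $i\in\mathbb Z$.

Such a cell is *exposed* if it meets $\Omega$, lies at distance at least $3h$ from $W^c$, and the segment $\{x\}\times((i-1)h,(i+2)h)$ misses $\Omega$ for some $x\in I$. A column is *regular* if none of its cells is exposed.

**Lemma 3.4** *Under (3), the columns which are not regular have total length at most $8\rho/q^3$.*

**Proof** An exposed cell meets both $\Omega$ and a hole of diameter at least $3h$, so it meets $\Gamma_h$. The exposed cells therefore lie in at most $N(h)$ of the $h$-squares. In each of these squares, arrange them from left to right in disjoint consecutive triples, leaving out at most two.

Consider one triple. Let $x_1<x_3$ be the abscissae of the free segments of its first and third cells. A point of $\Omega$ in the second cell can be joined, within $\Omega$, to a point outside the rectangle $(x_1,x_3)\times((i-1)h,(i+2)h)$. The path cannot cross the free segments. Before leaving the rectangle, it must therefore cross the whole row $i+1$ or the whole row $i-1$.

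At each height in that row, the boundary of the hole containing the first free segment has a point between this segment and the path. We obtain $1/\eta$ squares of side $\eta h$ which meet $\Gamma_{\eta h}\cap W$.

Different triples of one $h$-square use different columns. Each small square is thus obtained at most twice, once from above and once from below. The number of exposed cells is at most
$$2N(h)+6\eta N(\eta h)\le8q\rho/h,$$
and each column has length $\eta h$. □

Suppose that $x$ belongs to a regular column $I$. Let $\sigma\subset\Sigma_x$ be a cluster of diameter at most $h$ and isolation at least $8h$, lying at distance at least $10L$ from $W^c$. If $\min\sigma$ is in row $i$, the cells in rows $i-2$ and $i+3$ miss $\Omega$, for otherwise they would be exposed. We call
$$B=I\times[(i-1)h,(i+3)h)$$
the *box* of $\sigma$. It has an empty cell above it and below it, and $\sigma$ is the whole part of $\Sigma_x$ inside it.

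### 3.3 Proof of Proposition 3.3

*Step 1: choice of a box.* Counting the values of $w$, there are at most $2p+2\le q$ types of defect. We may assume that all the $\sigma_x$ have the same type and that $|X|\ge\rho/q^2$. We first treat bending, and shear with $w\le q^{-4}L$. In these cases we take $\tilde\sigma_x=\sigma_x$.

Remove the columns which are not regular at scale $h=L/8$. For shear, remove also those which are not regular at scale $h'=w/8$. By Lemma 3.4, a part of $X$ of measure at least $\rho/(2q^2)$ remains.

The point $(x,\min\sigma_x)$ belongs to $\Gamma_h$. The clusters $\sigma_x$ thus have at most $N(h)/\eta$ different boxes. One box $B$, with column $I$, is therefore shared by a set $X_1\subset X\cap I$ with
$$|X_1|\ge|I|/(2q^3).$$

For an interval $J\subset I$, a *joint over $J$* is a field on $\Omega\cap B$, locally Lipschitz with bounded gradient, which:

- vanishes to the left of $J$;
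- equals, to the right of $J$, a rigid motion $R$ with $\sup_I|R_2|\ge1$.

Its *cost* is its energy $\mathcal E(\,\cdot\,;\Omega\cap B)$. We shall find disjoint intervals $J_1<\dots<J_7$ in $I$, each of which satisfies $|J_k\cap X_1|\ge q^{-C}L$ and carries a joint of cost at most $q^C\theta^2\tau L$.

We use the Euler–Bernoulli displacement, with a centre line which need only be measurable. For bounded measurable functions $\kappa$ and $\zeta$, with $\kappa$ of bounded support, set
$$u(x,y)=\int_{-\infty}^x\kappa(t)\,\big(\zeta(t)-y,\ x-t\big)\,dt.\tag{4}$$
This field vanishes to the left of the support of $\kappa$ and is rigid to its right. Its only nonzero strain component is $e_{11}=\kappa(x)(\zeta(x)-y)$.

*Step 2: bending.* Divide $I$ into seven intervals, each containing a part of $X_1$ of measure $\nu=|X_1|/7$. For one of them, $J$, use (4) with
$$\kappa=\frac{2}{\nu|I|}\mathbf 1_{J\cap X_1},\qquad\zeta(t)\in\sigma_t.$$
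The function $R_2$ has slope $2/|I|$, so this is a joint. Its cost is at most
$$\frac{4(\theta L^2)^2\tau}{\nu|I|^2}\le q^C\theta^2\tau L.$$

*Step 3: shear.* Label the clusters so that $\sigma'_x$ lies below $\sigma''_x$. Call a column $I'\subset I$ of scale $h'$ *heavy* if $Y=I'\cap X_1$ has measure at least $|I'|/(4q^3)$. The other columns contain at most half of $X_1$. The number $n$ of heavy columns thus satisfies
$$n\ge\frac{L}{4q^3w}\ge8.$$

Fix a heavy column and a point $x_0\in Y$. Let $B',B''$ be the boxes of $\sigma'_{x_0},\sigma''_{x_0}$ at scale $h'$. The column is regular, so each of its cells which meets $\Omega\cap B$ is within one row of a point of $\sigma_{x_0}$. Therefore $B'\cup B''$ contains all of $\Omega\cap B$ above $I'$.

These two boxes have height $w/2$ and are at least $w/2$ apart. It follows that, for every $t\in Y$, the cluster $\sigma'_t$ lies in $B'$ and $\sigma''_t$ lies in $B''$.

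Choose $\zeta'(t)\in\sigma'_t$ and $\zeta''(t)\in\sigma''_t$, so that $w\le\zeta''-\zeta'\le3w$. Let $t_0$ be a median of $Y$, and put
$$\kappa(t)=\frac{12w}{|Y|^2}\,\frac{\operatorname{sign}(t_0-t)}{\zeta''(t)-\zeta'(t)}\,\mathbf 1_Y(t).$$
Use (4) with $\zeta'$ in $B'$ and with $\zeta''$ in $B''$. Since $\int\kappa(\zeta''-\zeta')=0$, both fields end in the same rigid motion $R$, and
$$R_2(t_0)\ge\frac4{|Y|^2}\int_Y|t-t_0|\,dt\ge1.$$
Extending by $0$ on the left and by $R$ on the right gives a joint over $I'$. Its cost is at most
$$144(\theta Lw)^2\tau|Y|^{-3}\le q^C\theta^2\tau L^2/w.$$

Now form seven consecutive groups of at least $n/14$ heavy columns, and let $J_1,\dots,J_7$ be their convex hulls. Each $J_k$ satisfies $|J_k\cap X_1|\ge q^{-C}L$. In each group, at least half of the joints have $|R_2|\ge1$ at the same endpoint of $I$. Average these joints, with signs chosen so that $R_2\ge1$ there. Their strains have disjoint supports, so the result is a joint of cost at most
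$$\frac{28}{n}\,q^C\theta^2\tau\frac{L^2}w\le q^{C'}\theta^2\tau L.$$

*Step 4: closing the mechanism.* The space of rigid motions has dimension three. Some combination $v$ of the joints over $J_1,J_3,J_5,J_7$, whose largest coefficient has modulus 1, therefore vanishes to the right of $J_7$. The cells above and below $B$ are empty, so $v$ extends by zero to a field of $H^1(\Omega)^2$. It satisfies $\mathcal E(v)\le q^C\theta^2\tau L$.

Over $J_2,J_4,J_6$, the field $v$ equals the successive partial sums of the four rigid motions. On one of these intervals, $J$, it is thus a rigid motion with $\sup_I|R_2|\ge1/2$.

Let $\nu=|J\cap X_1|$ and $\beta=\nu/(32|I|)\ge q^{-C}$. The set $\{x\in I:|R_2|<\beta\}$ is an interval of length at most $8\beta|I|=\nu/4$. Remove from $J\cap X_1$ the $\ell$-neighbourhoods of this interval and of the endpoints of $J$, and call the rest $X'$. If $a$ is large enough, then $\ell\le\min(\nu/8,h)$, so $|X'|\ge\ell$. The field $u=v/\beta$ has all the required properties.

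*Step 5: shear with $w>q^{-4}L$.* Let $\tilde\sigma_x$ be the one of $\sigma'_x,\sigma''_x$ with larger measure. It has isolation at least $w$ and diameter at most $\theta Lw\le w/8$. Apply Steps 1, 2 and 4 to it with $h=w/8$. The cost is at most $q^C(\theta Lw)^2\tau/w^3\le q^{C+4}\theta^2\tau L$, as required. □

## 4 The lower bounds

### 4.1 Counting the strands of a section

Let $p_0$ be an integer larger than a suitable absolute constant. For integers $p\ge p_0$, put
$$q_p=2^{\lfloor\sqrt{p_0p}/(8a)\rfloor},\qquad\theta_p=q_p^{-2a}.$$
Then
$$2^{p_0/(16a)}p^{10}\le q_p\le2^{p/(8a)}.\tag{5}$$
A $(p,\theta_p)$-defect is simply called a *$p$-defect*. With $q=q_p$ and $\theta=\theta_p$, the energy bound of Proposition 3.3 gives
$$\mathcal E(u)\le\tau\ell/q_p^2.\tag{6}$$

A *root of level $p_1\ge p_0$* is a cluster $\sigma_0$ of isolation at least $2^{-p_1}$, all of whose gaps are smaller than $2^{-p_1}$. Split it at its largest gap, taking the lowest one in case of a tie, and repeat the operation on both parts. This produces a finite binary tree.

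For a node $\sigma$ with largest gap $g$, set $s(\sigma)=\lceil\log(1/g)\rceil$. For a single interval, set $s(\sigma)=\infty$. Set $p(\sigma_0)=p_1$, and $p(\sigma')=s(\sigma)$ when $\sigma'$ is a child of $\sigma$. Then $s(\sigma)\ge p(\sigma)$, and $\sigma$ has isolation at least $2^{-p(\sigma)}$.

The next lemma is a weighted count of leaves, in the spirit of Kraft's inequality.

**Lemma 4.1** *Let $T>0$. Assume that every node $\sigma$ with $p=p(\sigma)\le T$ satisfies the following:*

*(a) $\sigma$ is not a $p$-defect;*

*(b) for dyadic $\delta\in[2^{-4p},2^{-p}]$, every cluster contained in $\sigma$ whose gaps are at most $\delta$ has diameter at most $q_p\delta$.*

*Then $\sigma_0$ has at least $c(T/p_1)^\gamma$ components.*

**Proof** We may assume $p_1\le T/3$. Let $E(p)=\frac12\sqrt{p_0p}$. Then $E(p)\le p/2$ and $2^{-E(p)}\le q_p^{-4a}$.

Take a node with $p\le T$, and write $s=s(\sigma)$ and $L=2^{-p}$. If $s>2p+E(p)$, its gaps are at most $\delta=2q_p^{-4a}L^2$, and (b) makes it a bending defect. Hence
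$$s\le2p+E(p)\le5p/2.\tag{7}$$
In particular the node has two children. Suppose that both satisfy $s(\sigma')>s+p+E(p)$. Their gaps are then at most $\delta=2q_p^{-4a}L2^{-s}$, which is at least $L^4$. By (b), $\sigma$ is a shear defect with $w=2^{-s}$. So one child satisfies
$$s(\sigma')\le s+p+E(p).\tag{8}$$

To absorb the errors, put $\varphi(p)=p+2\sqrt{p_0p}$. For $s\ge p\ge p_0$ we have $\sqrt{s+p+E(p)}-\sqrt s\le\frac34\sqrt p$, and therefore
$$\varphi(s+p+E(p))\le\varphi(s)+\varphi(p).$$
Give the node $\sigma$ the weight $Z(\varphi(p(\sigma)),\varphi(s(\sigma)))$. If $p(\sigma)\le T/3$, both children satisfy (7) and one of them satisfies (8). By (1), their weights add up to at least
$$Z(\varphi(s),\varphi(s)+\varphi(p))+Z(\varphi(s),2\varphi(s))=Z(\varphi(p),\varphi(s)),$$
which is the weight of $\sigma$.

Stop each branch at its first node with $p>T/3$. The stopped nodes are disjoint, and each has weight at most $CT^{-\gamma}$. Their total weight is at least that of the root. By (7) and (1), this is at least $\varphi(p_1)^{-\gamma}\ge(3p_1)^{-\gamma}$. □

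### 4.2 A lower bound on the perimeter

**Proposition 4.2** *Let $\Omega\in\mathcal U_\varepsilon$, and let $K,P\ge1$ satisfy*
$$K\ge\min(K^{\rm sur},K^{\rm vol}),\qquad P\ge\mathcal H^1(\partial\Omega\cap\{x>1/20\}).$$
*Then*
$$P\ge c\Big(\frac S{\log(KPS)}\Big)^\gamma.$$

**Proof** Take $W=\{x>1/10\}$, $\rho=1$ and $p_0=\lceil C\log(KPS)\rceil$. Choose $C$ so large that (5) gives $q_p\ge(KPS)^2p^{10}$.

A curve of diameter at least $\delta$ has length at least $\delta/2$ within distance $\delta$ of each of its points. Hence $N(\delta)\le CP/\delta$ for $\delta\le1/100$, and (3) holds for every $p\ge p_0$.

Let $X_0$ be the set of $x\in(1/8,1)$ for which $|\Sigma_x|\le8\varepsilon$ and $\Sigma_x$ has at most $8P$ components. By (2), $|X_0|\ge5/8$. These sections are nonempty because $\Omega$ is connected. In such a section, a cluster with gaps at most $\delta$ satisfies
$$\operatorname{diam}\sigma\le|\sigma|+8P\delta.\tag{9}$$

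*Boundary perturbations.* Assume $K\ge K^{\rm sur}$. Suppose that $p$-defects occur on a subset of $X_0$ of measure at least $1/q_p$. Apply Proposition 3.3 with $\tau=8\varepsilon$. By (2), $\int_{\partial\Omega}|u|^2\ge\ell$. Then (6) gives $q_p^2\le8K$, which is false.

Summing over $p$, we find a subset of $X_0$ of measure at least $1/2$ on which there is no $p$-defect for any $p\ge p_0$. Take any root of level $p_0$ in one of these sections. By (9), Lemma 4.1 applies with $T=S/4$. It gives $8P\ge c(S/p_0)^\gamma$.

*Volume perturbations.* Assume $K\ge K^{\rm vol}$, and fix $p$ and a dyadic $\tau$. Suppose that $p$-defects with $\tau/2<|\sigma|\le\tau$ occur on a subset of $X_0$ of measure at least $1/q_p$. Proposition 3.3 gives $\int_\Omega|u|^2\ge\tau\ell/4$. Then $q_p^2\le4K$, which is false.

Since $\sum_{p\ge p_0}(S^2+p^2+1)/q_p\le1/8$, there is $x\in X_0$ whose section has, for every $p\ge p_0$, no $p$-defect of measure at least $2^{-S^2-p^2}$. Take a root of level $p_0$ in this section. Call a node *faint* if $|\sigma|<2^{-S^2-p(\sigma)^2}$. If no node is faint, we conclude as before.

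Otherwise, choose a faint node $\sigma_*$ which has no faint strict descendant. Write $|\sigma_*|=2^{-t}$ and $p_1=\lceil\sqrt t\,\rceil$. Then $t\ge S^2$ and $p_1\ge p(\sigma_*)$. Cut $\sigma_*$ at all its gaps of size at least $2^{-p_1}$, and keep one piece. This piece is a node of the tree, and we regard it as a new root of level $p_1$.

With this label the piece is not faint. Indeed, either it is $\sigma_*$, and $t\le p_1^2$, or it was not faint and its label has not decreased. Its descendants keep their labels, so they are not faint either. Thus (a) holds in the new tree. By (9), (b) holds with $T=t/4$. Lemma 4.1 gives $8P\ge c\,t^{\gamma/2}\ge cS^\gamma$. □

**Proof of the lower bounds in Theorem 2.3** Apply Proposition 4.2 with $K$ equal to the maximum of 1 and the constant of the class considered. It gives
$$\log K\ge cSP^{-1/\gamma}-\log(PS).$$
If $P\le c'(S/\log S)^\gamma$ with $c'$ small, the last term is at most half of the preceding one. Proposition 2.1 then gives the lower bound in (i).

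In (ii), either the perimeter exceeds $S^\gamma$, or $\log(KPS)\le C\log S$. In the second case Proposition 4.2 gives the claim. □

**Proof of Theorem 2.4** We may take $K=CS^\alpha\ge K^{\rm sur}$. The test field $u=(x,0)$ shows that we may take $P=400K$. The first part of the proof of Proposition 4.2 provides a subset of $X_0$ of measure at least $1/2$ without $p$-defects for $p\ge p_0$, where $2^{-p_0}\ge S^{-C}$.

Suppose that the conclusion fails in one of these sections, for some $y$ and some $r\le2^{-p_0}$. Choose $L=2^{-p}\in(r/4,r/2]$. Then $\Sigma_x\cap(y-r^3,y+r^3)$ is a cluster of isolation at least $L$ and diameter at most $128L^3$. Since $\theta_p\ge L^{1/4}$, it is a $p$-defect, a contradiction. □

### 4.3 Removing the iterated logarithm

Proposition 4.2 loses a factor $(\log S)^\gamma$ because it uses the total perimeter at every scale. An induction on scales avoids this loss.

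**Proposition 4.3** *There are absolute constants $c_0>0$ and $k_0$ with the following property. Let $\Omega\in\mathcal U_\varepsilon$ satisfy $K^{\rm sur}\le S^\gamma$. Let $k$ be an integer with $k_0\le k\le S/2$, let $\rho=2^{-k}$, and let $z\in\Omega$ with $Q(z,\rho)\subset\{x>0\}$. Then*
$$|\Omega\cap Q(z,\rho)|\le k\varepsilon\rho\quad\Longrightarrow\quad\mathcal H^1(\partial\Omega\cap Q(z,\rho))\ge c_0\rho(S/k)^\gamma.\tag{10}$$

**Proof** We choose $c_0$ first and $k_0$ afterwards. No other constant below depends on them. Suppose that (10) fails, and take a counterexample with the largest possible $k$.

*Step 1: good sections.* A path in $\Omega$ joins $z$ to $\partial Q(z,\rho/4)$. The results of Sections 3 and 4.1 hold in any orthonormal frame, so we may exchange the axes. We may then assume that, for all $x$ in an interval of length $\rho/4$, the vertical line at $x$ meets $\Omega\cap\overline{Q(z,\rho/4)}$.

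Let $\mu(x)$ be the measure of the section of $\Omega\cap Q(z,\rho)$. By the Hardy–Littlewood maximal inequality, there is an absolute integer $C_1$ such that, outside a set of measure $\rho/32$,
$$\mu(x)\le C_1k\varepsilon,\qquad\int_{x-r}^{x+r}\mu\le2C_1k\varepsilon r\quad\text{for all }r>0.\tag{11}$$
We discard that set. Since $C_1k\varepsilon<\rho$, each remaining line meets $\partial\Omega\cap Q(z,\rho)$. The length in (10) is thus at least $\rho/8$. If $c_0$ is small, the failure of (10) forces
$$p_0:=2C_1k<T:=S/8.$$

*Step 2: covering numbers.* Let $W=Q(z,\rho/2)$, $k<j\le S/2$ and $\delta=2^{-j}$. Take a maximal family of disjoint squares $Q(z_i,\delta)$ with centres in $\Omega\cap W$.

At most $\rho/\delta$ of these squares contain an area of $\Omega$ larger than $j\varepsilon\delta$. The others satisfy the conclusion of (10) at level $j$. Since that conclusion fails for $Q(z,\rho)$, there are at most $(j/k)^\gamma\rho/\delta$ of them. Thus $\overline\Omega\cap W$ meets at most $Cj^2\rho/\delta$ of the $\delta$-squares. By (5), condition (3) holds for $p_0\le p\le T$.

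By Markov's inequality, we can discard a further set of measure at most $\sum_{j>k}C\rho/j^2\le\rho/32$ so that the following holds. For every $j$ as above, each remaining section meets at most $j^4$ of the $2^{-j}$-squares inside $W$.

In such a section, take the root of level $p_0$ containing a point of $\Omega\cap\overline{Q(z,\rho/4)}$. Inside $W$, a chain of intervals with gaps at most $2^{-j}$ extends over a length at most $3j^42^{-j}$. Taking $j=p_0$ shows that the root lies in $Q(z,3\rho/8)$. The same estimate, with $p\le j\le4p$, gives hypothesis (b) of Lemma 4.1.

*Step 3: defects are rare.* Let $p_0\le p\le T$. Suppose that $p$-defects lying in $Q(z,3\rho/8)$ occur for a set of remaining $x$ of measure at least $\rho/q_p$. Apply Proposition 3.3 with $\tau=C_1k\varepsilon$. We obtain $u\in H^1_D(\Omega)$, and a point $z'\in\Omega$ on one of these sections, such that $|u|\ge1$ on $\Omega\cap Q(z',\ell)$. Here $\ell=2^{-j}$ with $p\le j\le2p$.

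By (11), $|\Omega\cap Q(z',\ell)|\le2C_1k\varepsilon\ell\le j\varepsilon\ell$. So (10) applies at level $j$. Together with (6), it gives
$$\varepsilon\,c_0\ell\Big(\frac S{2p}\Big)^\gamma\le\varepsilon\int_{\partial\Omega}|u|^2\le S^\gamma\mathcal E(u)\le S^\gamma\,\frac{C_1k\varepsilon\ell}{q_p^2}.$$
Thus $c_0\le Cp^3/q_p^2$. By (5), this is false once $k_0$ is large in terms of $c_0$.

*Step 4: conclusion.* After discarding a last set of measure at most $\sum_p\rho/q_p\le\rho/32$, we keep a set of $x$ of measure at least $\rho/8$ on which Lemma 4.1 applies. By (2),
$$\mathcal H^1(\partial\Omega\cap Q(z,\rho))\ge c\rho(T/p_0)^\gamma\ge c'\rho(S/k)^\gamma,$$
with $c'$ absolute. This is a contradiction if $c_0\le c'$. □

**Proof of the lower bound in Theorem 2.2** By Proposition 2.1, it is enough to prove $K^{\rm sur}\ge cS^\gamma$. We may assume $K^{\rm sur}\le S^\gamma$.

Let $\rho=2^{-k_0}$, increasing $k_0$ if necessary. The maximal inequality provides $z\in\Omega$, with abscissa in $(1/2,1)$, such that $|\Omega\cap Q(z,\rho)|\le k_0\varepsilon\rho$. Proposition 4.3 gives $\mathcal H^1(\partial\Omega\cap\{x>1/4\})\ge cS^\gamma$. The field $u=(x,0)$ has $\mathcal E(u)\le\varepsilon$, so $K^{\rm sur}\ge cS^\gamma$. □

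## 5 A hierarchical design

All the upper bounds follow from one construction.

**Proposition 5.1** *There is an absolute integer $p_*$ with the following property. For small $\varepsilon$ and every integer $p_0\in[p_*,S/4]$, there is $\Omega\in\mathcal U_\varepsilon$ with*
$$\mathcal H^1(\partial\Omega)\le C(S/p_0)^\gamma,\qquad K^0+K^{\rm vol}\le C4^{p_0},\qquad K^{\rm sur}\le C4^{p_0}(S/p_0)^\gamma.$$

With Proposition 2.1, the choice $p_0=p_*$ gives the upper bounds of Theorems 2.2 and 2.3(ii). For Theorem 2.3(i), take $p_0=\lceil CSP^{-1/\gamma}\rceil$, so that the perimeter is at most $P$. In the stated range of $P$ we have $\log S\le p_0\le S/4$, and thus $\varepsilon\mathcal J\le2^{Cp_0}$.

It remains to prove Proposition 5.1. We first build a family of trusses, whose bars may cross or overlap, and then thicken the bars.

### 5.1 The elementary girder

**Definition 5.2** A *girder* $G$ of *span* $\ell$ and *depth* $w$ consists, in some orthonormal frame, of a lower chord $[(0,0),(\ell,0)]$ and an upper chord $[(0,w),(\ell,2w)]$.

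Let $n\ge2$, $\lambda=\ell/n\ge3w$, $x_i=i\lambda$ and $0<w'\le w/4$. The truss $\mathcal T(G)$ is made of:

- the two chords, each cut into $n$ bars at the abscissae $x_i$;
- $n$ *stays* $[(x_i,w'),(x_{i+1},2w')]$, for $0\le i<n$;
- $n+1$ *ties*. The $i$-th tie consists of the base $[(x_i+w,0),(x_i+w,w)]$ and of the eight bars joining its ends to the four nodes
$$(x_i,0),\quad(x_i,w'),\quad(x_i,2w'),\quad(x_i,\,w+wx_i/\ell).$$

All these bars have lengths between $w$ and $2\lambda$. Each stay forms, with the bar of the lower chord beneath it, a girder of span $\lambda$ and depth $w'$.

For a displacement $v$ of the nodes, the elongation of a bar $b=[z,z']$ of length $|b|$ is
$$\delta_b=(v(z')-v(z))\cdot(z'-z)/|b|.$$

**Lemma 5.3** *For every $v$, there is a rigid motion $R$ such that*
$$\max_{\rm nodes}|v-R|^2\le Cn\Big(\frac\ell w+\frac\lambda{w'}\Big)^2\sum_{b\in\mathcal T(G)}\delta_b^2.$$

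**Proof** The four triangles of a tie share their base, have area $w^2/2$, and have sides at most $3w$. On the $i$-th tie, $v$ therefore agrees with a rigid motion $R_i$, up to $C$ times the largest absolute elongation in that tie.

Let $d_i$ be the largest $|\delta_b|$ among the ties $i$ and $i+1$ and the three bars joining them. Write
$$R_{i+1}-R_i=(\alpha-\omega y,\ \beta+\omega(x-x_i)),\qquad w_i=w+wx_i/\ell.$$
The lower chord, the upper chord and the stay give, respectively,
$$|\alpha|\le Cd_i,\qquad\Big|\alpha-\omega w_i+\beta\frac w\ell\Big|\le Cd_i,\qquad\Big|\alpha-\omega w'+\beta\frac{w'}\lambda\Big|\le Cd_i.$$
Hence $|\omega|\le|\beta|/\ell+Cd_i/w$ and $|\beta|/\lambda\le|\omega|+Cd_i/w'$. Since $\lambda\le\ell/2$, this yields $|\beta|\le C\lambda d_i/w'$. On the whole truss we thus have
$$|R_{i+1}-R_i|\le C\Big(\frac\ell w+\frac\lambda{w'}\Big)d_i.$$
Take $R=R_0$, sum over $i$, and use the Cauchy–Schwarz inequality. □

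### 5.2 The recursion

For a girder, we write $\ell=2^{-p}$, $w=2^{-s}$ and $M=2^{\sqrt p}$, where $p$ and $s$ are now real. To *double* a bar of length $\ell$ means to make it the lower chord of a girder of depth $M\ell^2$.

Generation 0 is a ladder. Its nodes are $(i\ell_0,0)$ and $(i\ell_0,\ell_0)$, where $\ell_0=2^{-p_0}$ and $-1\le i\le2^{p_0}$. Its bars are the sides and one diagonal of each square. Doubling these bars gives the girders of generation 1.

A girder is *terminal* if its span is at most $\varepsilon^{3/5}$. For a nonterminal girder $G$ of generation $j$, build the truss $\mathcal T(G)$, also said to be of generation $j$, with
$$n=\lceil\ell/(Mw)\rceil,\qquad w'=M\lambda\ell.$$
The *children* of $G$, which have generation $j+1$, are of two kinds:

- the $n$ girders formed by a stay and a bar of the lower chord;
- the girders obtained by doubling each of the other bars of $\mathcal T(G)$.

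There is one exception. Whenever these rules give a nonterminal girder a depth smaller than $\varepsilon^{3/4}$, we raise that depth to $\varepsilon^{3/4}$. For children of the first kind, this means raising $w'$ before building $\mathcal T(G)$.

If $p_*$ is large, every nonterminal girder and each of its children, with exponents $(p',s')$, satisfy
$$\tfrac54p\le s\le2p-\sqrt p,\qquad\tfrac65p\le s-\sqrt p-1\le p'\le s.\tag{12}$$
Indeed, the first pair of inequalities gives $Mw/2\le\lambda\le Mw$, and hence the second group. For a child of the first kind, $s'=p'+p-\sqrt p$. For a doubled bar, $s'=2p'-\sqrt{p'}$. Since $p\le p'\le2p$, the first pair is reproduced in both cases. The exception preserves it, because it only lowers $s'$ to $3S/4$ when $p'<3S/5$.

The conditions of Definition 5.2 also hold. Normally $w'\le M^2\ell w\le w/4$. In the exceptional case, $w\ge\varepsilon^{3/5}/M\ge4\varepsilon^{3/4}$.

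By (12), there are at most $C\log S$ generations. All bars have length at least $\varepsilon^{3/4}$, and every truss $\mathcal T(G)$ satisfies
$$\ell^2/w\le1/M,\qquad\ell\lambda/w'\le1/M.\tag{13}$$
The total length of $\mathcal T(G)$ is at most $4\ell$.

A bar of $\mathcal T(G)$ is *terminal* if it is a chord of a terminal child of $G$. Every bar of every truss is a union of terminal bars. A terminal bar is *below* $G$ if it belongs to the truss of $G$ or of one of its descendants.

**Lemma 5.4** *The terminal bars below a nonterminal girder $G$ have total length at most $C\ell(G)(S/p_0)^\gamma$.*

**Proof** Consider a girder with $p<S/8$. The exception concerns neither this girder nor its children. The children of the first kind have total span $\ell$, and their exponents satisfy $(p',s')\ge(1-C/\sqrt p)(s,s+p)$ componentwise. The others have total span at most $(1+C/M)\ell$, and satisfy $(p',s')\ge(1-C/\sqrt p)(s,2s)$. By Lemma 2.6,
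$$\sum_{\rm children}\ell'Z(p',s')\le(1+C/\sqrt p)\,\ell Z(p,s).$$

By (12), the product of these factors along a branch is bounded. Starting from $G$, stop each branch at its first girder with $p\ge S/8$. There $Z\ge s^{-\gamma}\ge S^{-\gamma}$, whereas $Z\le Cp_0^{-\gamma}$ at $G$. The stopped girders thus have total span at most $C\ell(G)(S/p_0)^\gamma$.

By (12), only a bounded number of generations remain, and each multiplies the length by at most 4. □

### 5.3 Thickening the bars

Let $t_j=8^{-j}t_0$, where $t_0$ is a small multiple of $\varepsilon$ to be chosen. The bars of the ladder receive the thickness $t(b)=t_0$. In a truss of generation $j\ge1$, a bar obtained by cutting a bar of the parent truss keeps the thickness of that bar. All the other bars receive $t_j$. Set
$$U_b=b+Q(0,t(b)),\qquad\widetilde\Omega=\bigcup_{b\ \rm terminal}U_b.$$
Then $U_b\subset\widetilde\Omega$ for every bar, and $\varepsilon S^{-C}\le t(b)\le\varepsilon$.

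At each generation, lengths are multiplied by at most 4 and new thicknesses are divided by 8. Therefore
$$\sum_{b\text{ below }G}t(b)|b|\le Ct_0\,\ell(G).\tag{14}$$
The ladder has bounded length, so $|\widetilde\Omega|\le\varepsilon$ for all $t_0\in[c\varepsilon,2c\varepsilon]$, if $c$ is small.

The set $\widetilde\Omega$ is the sublevel set $\{\Phi<t_0\}$ of a continuous piecewise affine function $\Phi$ which does not depend on $t_0$. Take a triangulation adapted to $\Phi$ and to the line $x=0$, and choose $t_0$ different from the values of $\Phi$ at its vertices. Then $\widetilde\Omega$ and $\widetilde\Omega\cap\{x>0\}$ are Lipschitz.

Let $\Omega$ be the component of $\widetilde\Omega\cap\{x>0\}$ which contains $z_0$. It is admissible, and Lemma 5.4 gives the required bound on its perimeter. We extend each $u\in H^1_D(\Omega)$ by zero to $\widetilde\Omega$.

Overlaps are controlled by the estimate
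$$\sum_{b\text{ in a truss of generation }j}\mathbf 1_{U_b}\le C^{j+1}.\tag{15}$$
To see this, call *zone* of $G$ the $\ell(G)$-neighbourhood of its lower chord. The zones of the children lie in the zone of $G$. They overlap at most $C$ times, since they have diameter at most $C\lambda$ and there are boundedly many of them for each $x_i$. Finally, each $U_b$ lies in the zone of the child having $b$ as a chord. Induction on $j$ gives (15).

We use Korn's inequality [11, Chapter I], combined with the trace inequality, in the following form. Let $U$ be convex, contain a disc of radius $t$, and have diameter at most $4t$. Then for each $u\in H^1(U)^2$ there is a rigid motion $R$ with
$$t^{-2}\int_U|u-R|^2+t^{-1}\int_{\partial U}|u-R|^2\le C\,\mathcal E(u;U).\tag{16}$$

From now on, the nodal displacement is $v=\bar u$. We denote by $v_b$ the larger of the values of $|v|$ at the two ends of $b$.

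**Lemma 5.5** *For every bar $b$, with $t=t(b)$,*
$$\delta_b^2\le C\frac{|b|}t\mathcal E(u;U_b),\tag{17}$$
$$\frac1t\int_{U_b}|u|^2+\int_{\partial U_b}|u|^2\le C|b|\,v_b^2+C\frac{|b|^4}{t^3}\mathcal E(u;U_b).\tag{18}$$

**Proof** Write $\mathcal E_b=\mathcal E(u;U_b)$. A rigid motion has the same mean on concentric squares. Apply (16) on at most $CS$ successive squares centred at an end $z$ of $b$. This shows that $\bar u(z)$ differs from the mean of $u$ on $Q(z,t)$ by at most $CS\mathcal E_b^{1/2}$. Since $S^2\le|b|/t$, this error is harmless in both estimates.

Let $\xi$ be the unit direction of $b$. Integrate $e(u)\xi\cdot\xi$ along the translates $b+z'$, and average over $z'\in Q(0,t)$. The Cauchy–Schwarz inequality gives (17).

For (18), cut $b$ into segments $b_k$ of length between $t/2$ and $t$. Apply (16) on each set $b_k+Q(0,t)$, with rigid motion $R_k$ and energy $\mathcal E_k$. Consecutive sets share a square of side $2t$, so
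$$\sup_{U_b}|R_{k+1}-R_k|\le C\frac{|b|}t(\mathcal E_k+\mathcal E_{k+1})^{1/2}.$$
Any two of the $R_k$ thus differ on $U_b$ by at most $C(|b|/t)^{3/2}\mathcal E_b^{1/2}$. A rigid motion is controlled on $U_b$ by its values at the ends of $b$. Hence
$$\sup_{U_b}|R_k|\le Cv_b+C(|b|/t)^{3/2}\mathcal E_b^{1/2}.$$
Summing (16) over $k$ gives (18). □

### 5.4 Proof of Proposition 5.1

Consider first the ladder. On each of its triangles, $v$ is rigid up to $C$ times the elongations. The rigid motions of two adjacent triangles then differ, on the whole ladder, by at most $C2^{p_0}$ times these elongations. Moreover $v=0$ at the two leftmost nodes. By (17) and (15), the maximum $v_0$ of $|v|$ on the nodes of the ladder satisfies
$$v_0^2\le C2^{3p_0}\sum_{\rm ladder}\delta_b^2\le C4^{p_0}\mathcal E(u)/\varepsilon.\tag{19}$$
This is the bound on $K^0$.

Let $G$ be a nonterminal girder of generation $j(G)$. Let $d(G)=\max|v-R|$, with $R$ given by Lemma 5.3. By (17) and (13),
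$$\ell(G)\,d(G)^2\le\frac C{M^2t_{j(G)}}\sum_{b\in\mathcal T(G)}\mathcal E(u;U_b).$$
By (12), $M$ grows doubly exponentially with the generation. It absorbs the factor $8^j$ in $1/t_j$ and the overlap in (15), so that
$$\sum_G2^{j(G)}\ell(G)\,d(G)^2\le C\mathcal E(u)/\varepsilon.\tag{20}$$

The nodes of $\mathcal T(G)$ lie within $3w$ of its lower chord $b$, which is a bar of the parent truss. Since $R$ is rigid, at all these nodes we have
$$|v|\le(1+Cw/\ell)\,v_b+Cd(G).$$
As $w/\ell\le2^{-p/4}$, the product of the factors $1+Cw/\ell$ along a branch is bounded. By the Cauchy–Schwarz inequality, every terminal bar therefore satisfies
$$v_b^2\le Cv_0^2+C\sum_{G:\ b\text{ below }G}2^{j(G)}d(G)^2.\tag{21}$$

Give each terminal bar the weight
$$\pi_b=\Big((p_0/S)^\gamma+\frac{t(b)}\varepsilon\Big)|b|.$$
By Lemma 5.4 and (14), the weights below $G$ add up to at most $C\ell(G)$. In particular their total sum is bounded. Combining (19), (20) and (21), we obtain
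$$\sum_{b\ \rm terminal}\pi_bv_b^2\le C4^{p_0}\mathcal E(u)/\varepsilon.$$

Terminal bars have length at most $2\varepsilon^{3/5}$. By (15), their sets $U_b$ overlap at most $S^C$ times. The last terms of (18) thus add up to at most $S^C\varepsilon^{-3/5}\mathcal E(u)\le\mathcal E(u)/\varepsilon$.

Finally, $\partial\Omega\setminus\Gamma_D$ is covered by the sets $\partial U_b$ with $b$ terminal. Summing (18) yields
$$\frac1\varepsilon\int_\Omega|u|^2+\Big(\frac{p_0}S\Big)^\gamma\int_{\partial\Omega}|u|^2\le C4^{p_0}\,\frac{\mathcal E(u)}\varepsilon.$$
These are the bounds on $K^{\rm vol}$ and $K^{\rm sur}$. □

## 6 Conclusion

For a light planar cantilever, robustness against arbitrary $L^2$ tractions costs a factor of exact order $|\log\varepsilon|^\gamma$ over the usual compliance scale $1/\varepsilon$. This order is reached only by shapes whose number of length scales tends to infinity. For volume perturbations the scale $1/\varepsilon$ can be kept, but not with bounded perimeter. In both cases the exponent comes from two local constraints, one for bending and one for shear.

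We have not determined the best constants, nor proved that the infima are attained. The analysis is also restricted to the plane. In three dimensions the space of rigid motions is larger and thin bars have small surface area, so a different law should be expected.
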